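# Relaxed Wasserstein Duality by Sampling, with Applications to Continuity and Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Wasserstein (RW) divergence, introduced by Guo, Hong, Lin and Yang, is the optimal transport cost of a Bregman divergence. Its use in generative adversarial networks (GANs) rests on a duality representation with a Lipschitz potential, and on continuity and differentiability in the parameter of the generator. We give a short proof of the representation that assumes no result from optimal transport. The potential is the increasing limit of a one-line recursion, driven by independent samples from nearly optimal couplings. The proof uses no separation theorem, no optimal coupling and no extraction of subsequences. Continuity and differentiability then follow from a single inequality. We also treat unbounded domains, and show by examples that two implicit assumptions in the original statements cannot be dropped.

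## 1 Introduction

Transport costs are useful as losses for GANs because they have a dual form and vary regularly with the generator (Arjovsky et al., 2017). Guo et al. (2018) established both properties for RW divergence. Their Theorem 3.6 represents the divergence through one Lipschitz function and its conjugate, and their Theorem 3.5 gives continuity and almost everywhere differentiability. Both proofs rewrite RW divergence as a distorted Wasserstein-$L^2$ divergence. The potential is then taken from Brenier (1991), and regularity comes from the Wasserstein triangle inequality. A later version (Guo et al., 2021) relies instead on general Kantorovich duality and the gluing lemma.

The difficulty therefore lies in Kantorovich duality with an attained dual optimum, to which there are three standard routes. The first applies the Hahn–Banach theorem, or a convex duality theorem derived from it, in a space of functions or measures (Villani, 2003; Edwards, 2010; Savaré and Sodini, 2022). Attainment is a separate step, usually by the Arzelà–Ascoli theorem. The second obtains an optimal coupling from Prokhorov's theorem, modifies it locally to prove that its support is cyclically monotone, and then constructs a potential from chains of points in the support (Rockafellar, 1966; Gangbo and McCann, 1996; see De Pascale et al., 2023). The third starts from linear programming duality and passes to the limit by compactness.

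In this paper, we obtain duality and attainment together from a recursion that raises a convex function one affine piece at a time. The proof consists of two observations.

1. The total rise at the starting point is the gain from permuting a sample, so its expectation is bounded (Lemma 3.1).
2. The expected size of each step is at least the expected duality gap, so the gap vanishes in the limit (Theorem 3.2).

On a compact domain, the only tools are independent sampling, Dini's theorem and the convergence theorems for integrals. In particular, the separation and infinite-dimensional compactness theorems behind the routes above are not needed. Continuity and differentiability are short consequences (Theorem 3.3), and the same recursion handles all distributions with finite second moments (Theorem 4.1).

Two assumptions are implicit in the original statements. The Lipschitz conclusion of their Theorem 3.6 is meant for a compact domain. The proof of their Theorem 3.5 uses a neighborhood of the parameter that does not depend on the latent variable. We make both explicit, and Examples 1 and 2 show that the respective statements are false if these assumptions are simply omitted.

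Several ideas come from earlier work. Our recursion is the chain construction of Rockafellar (1966), restricted to chains that follow the order of sampling. Averaging a rearrangement to obtain a competing coupling is standard in the theory of cyclical monotonicity. The closest result we know is Lemma 3.4 of Beiglböck and Schachermayer (2011), which bounds the expected gain from cyclically rerouting a nearly optimal coupling. They go on to treat general Borel costs, using Kellerer's multimarginal duality and Komlós' theorem. Long-run averages, as in Section 4.1, were used by Beiglböck (2015) to prove that cyclically monotone couplings are optimal. To our knowledge, what is new here is the sequential construction with summable errors, together with the use of its step size to close the duality gap.

Section 2 fixes the setting. Section 3 contains the proofs of the main results. Section 4 examines their assumptions, and Section 5 concludes.

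## 2 Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. The domain $\mathcal X\subset\mathbb R^d$ is a Borel set, and $\mathbb P,\mathbb Q$ are probability distributions on $\mathcal X$ with finite second moments. Their set of couplings is $\Pi(\mathbb P,\mathbb Q)$.

The function $\phi$ is convex and differentiable, with an $L$-Lipschitz gradient, on a convex set containing $\mathcal X$. Thus $\nabla\phi$ grows at most linearly and $\phi$ at most quadratically. We need neither strict convexity nor second derivatives.

A function $f$ on $\mathcal X$ is regarded as $+\infty$ elsewhere, so its conjugate is
$$
f^*(v)=\sup_{x\in\mathcal X}\,\{\langle x,v\rangle-f(x)\},\qquad v\in\mathbb R^d .
$$
Remark 1 covers the convention in which $f$ is finite on all of $\mathbb R^d$.

### 2.2 Relaxed Wasserstein Divergence

**Definition 2.1** (Guo et al., 2018). *With $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge0$, the RW divergence is*
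$$
W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int D_\phi(x,y)\,\pi(dx,dy).
$$

As is well known (Carlier and Jimenez, 2007; Guo et al., 2018), only one term of $D_\phi$ is affected by the coupling:
$$
W_{D_\phi}(\mathbb P,\mathbb Q)=\int\phi\,d(\mathbb P-\mathbb Q)+\int\langle\nabla\phi(y),y\rangle\,\mathbb Q(dy)-M, \tag{1}
$$
where
$$
M=\sup_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int\langle x,\nabla\phi(y)\rangle\,\pi(dx,dy)
$$
is finite by the Cauchy–Schwarz inequality. Put
$$
J(f)=\int f(x)\,\mathbb P(dx)+\int f^*(\nabla\phi(y))\,\mathbb Q(dy).
$$
For every $f$ considered below, both integrands have integrable negative parts. Integrating $f(x)+f^*(\nabla\phi(y))\ge\langle x,\nabla\phi(y)\rangle$ against an arbitrary coupling gives
$$
J(f)\ge M. \tag{2}
$$
The task is to find an $f$ for which equality holds.

## 3 Duality Representation, Continuity and Differentiability

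### 3.1 Probabilistic Construction

Choose independent pairs $(X_n,Y_n)$, $n\ge0$, with $X_n\sim\mathbb P$ and $Y_n\sim\mathbb Q$, such that $V_n=\nabla\phi(Y_n)$ satisfies
$$
M-2^{-n}\le\mathbb E\langle X_n,V_n\rangle\le M. \tag{3}
$$
This is possible by the definition of $M$. Let $f_0(x)=\langle x-X_0,V_0\rangle$ and
$$
\boxed{\,f_n(x)=\max\big\{f_{n-1}(x),\ f_{n-1}(X_n)+\langle x-X_n,V_n\rangle\big\}.\,} \tag{4}
$$
Each $f_n$ is a maximum of affine functions with slopes $V_0,\dots,V_n$, and is jointly continuous in $x$ and the sample. The sequence increases, and we denote its limit by $f$.

**Lemma 3.1** (Bounded Growth). *We have $f(X_0)\ge0$ and $\mathbb E f(X_0)\le2$.*

*Proof.* For every $x$, there is an ordering $(x_0,\dots,x_n)$ of the list $(x,X_1,\dots,X_n)$ such that
$$
f_n(x)=\sum_{i=0}^n\langle x_i-X_i,V_i\rangle .
$$
This is clear for $n=0$, and follows in general by induction. If the first term in (4) is the maximum, append $x_n=X_n$ to the ordering for $f_{n-1}(x)$. Otherwise, append $x_n=x$ to the ordering for $f_{n-1}(X_n)$.

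Taking $x=X_0$ gives a random permutation $\sigma$ of $\{0,\dots,n\}$ with
$$
f_n(X_0)=\sum_{i=0}^n\langle X_{\sigma(i)},V_i\rangle-\sum_{i=0}^n\langle X_i,V_i\rangle .
$$
We take the lexicographically first such $\sigma$, which is measurable.

Let $I$ be uniform on $\{0,\dots,n\}$ and independent of the sample. Given the sample, $\sigma(I)$ is also uniform. Hence $X_{\sigma(I)}\sim\mathbb P$ and $Y_I\sim\mathbb Q$, so $\mathbb E\langle X_{\sigma(I)},V_I\rangle\le M$. By (3),
$$
\mathbb E f_n(X_0)\le(n+1)M-\sum_{i=0}^n(M-2^{-i})\le2 .
$$
Since $f_n(X_0)$ increases from $f_0(X_0)=0$, monotone convergence completes the proof. $\square$

### 3.2 Duality Representation

The next statement is Theorem 3.6 of Guo et al. (2018), with an explicit Lipschitz constant.

**Theorem 3.2** (Duality Representation). *Let $\mathcal X$ be compact and $R=\max_{\mathcal X}\|\nabla\phi\|$. There is an $R$-Lipschitz function $f:\mathcal X\to\mathbb R$ such that*
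$$
\begin{aligned}
W_{D_\phi}(\mathbb P,\mathbb Q)={}&\int\phi\,d(\mathbb P-\mathbb Q)+\int\langle\nabla\phi(y),y\rangle\,\mathbb Q(dy)\\
&-\left(\int f(x)\,\mathbb P(dx)+\int f^*(\nabla\phi(y))\,\mathbb Q(dy)\right).
\end{aligned} \tag{5}
$$
*In fact, almost every realization of the limit of (4) is such a function.*

*Proof.* The $f_n$ are $R$-Lipschitz. By Lemma 3.1, almost surely their limit $f$ is finite at one point, and hence is finite and $R$-Lipschitz. By Dini's theorem, the convergence is uniform on $\mathcal X$. Conjugation does not increase uniform distances, so almost surely
$$
J(f_n)\to J(f)\qquad\text{and}\qquad\Delta_n:=\max_{\mathcal X}\,(f_n-f_{n-1})\to0 .
$$

By (4), $f_n(x)-f_{n-1}(x)$ is the positive part of
$$
f_{n-1}(X_n)-f_{n-1}(x)+\langle x-X_n,V_n\rangle .
$$
This expression is at most $2R\operatorname{diam}(\mathcal X)$, so $\mathbb E\Delta_n\to0$ by bounded convergence. It also vanishes at $x=X_n$, so its maximum over $\mathcal X$ equals $\Delta_n$. That is,
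$$
\Delta_n=f_{n-1}(X_n)+f_{n-1}^*(V_n)-\langle X_n,V_n\rangle . \tag{6}
$$
All three terms are bounded for fixed $n$, and $(X_n,V_n)$ is independent of $f_{n-1}$. Therefore
$$
\mathbb E\Delta_n=\mathbb EJ(f_{n-1})-\mathbb E\langle X_n,V_n\rangle\ \ge\ \mathbb E\,[J(f_{n-1})-M].
$$
The last bracket is nonnegative by (2), so Fatou's lemma gives $J(f)=M$ almost surely. Substituting into (1) yields (5). $\square$

**Remark 1.** The potential can be taken finite and Lipschitz on all of $\mathbb R^d$, with the supremum in $f^*$ over $\mathbb R^d$. Indeed,
$$
\bar f(x)=\min_{x'\in\mathcal X}\{f(x')+R\|x-x'\|\}
$$
is an $R$-Lipschitz extension of $f$. For $\|v\|\le R$ we have $\sup_{x\in\mathbb R^d}\{\langle x,v\rangle-R\|x-x'\|\}=\langle x',v\rangle$. Hence $\bar f^*(v)=f^*(v)$ for these $v$, and (5) is unchanged.

### 3.3 Continuity and Differentiability

Let $\mathbb P_r$ be a distribution on $\mathcal X$, and let $Z$ be a latent random variable with values in $\mathcal Z$. For $\theta\in\mathbb R^m$, let $g_\theta:\mathcal Z\to\mathcal X$ be measurable, and let $\mathbb P_\theta$ be the law of $g_\theta(Z)$.

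We now recover Theorem 3.5 of Guo et al. (2018). Following Arjovsky et al. (2017), we compare two generators at the same $Z$. Duality takes the place of the gluing lemma, as it does in Golse (2023). A first moment of the Lipschitz constant suffices, as in Guo et al. (2021).

**Theorem 3.3** (Continuity and Differentiability). *Let $\mathcal X$ be compact and $F(\theta)=W_{D_\phi}(\mathbb P_r,\mathbb P_\theta)$. Then*
$$
|F(\theta)-F(\theta_0)|\le L\operatorname{diam}(\mathcal X)\,\mathbb E\|g_\theta(Z)-g_{\theta_0}(Z)\|. \tag{7}
$$
*In particular:*

1. *If $g_\theta(z)$ is continuous in $\theta$ for every $z$, then $F$ is continuous.*
2. *Suppose that every $\theta_0$ has a neighborhood $U$ such that*
$$
\|g_\theta(z)-g_{\theta_0}(z)\|\le K(\theta_0,z)\,\|\theta-\theta_0\| \tag{8}
$$
*for all $\theta\in U$ and almost all $z$, where $\mathbb EK(\theta_0,Z)<\infty$. Then $F$ is differentiable almost everywhere.*

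*Proof.* Expanding the definition of $D_\phi$ gives, for $x,y,y'\in\mathcal X$,
$$
D_\phi(x,y)-D_\phi(x,y')=\langle\nabla\phi(y')-\nabla\phi(y),x-y\rangle-D_\phi(y,y')\le L\operatorname{diam}(\mathcal X)\|y-y'\|.
$$
Let $f$ be given by Theorem 3.2 for $(\mathbb P_r,\mathbb P_\theta)$. The function
$$
\psi(y)=\min_{x\in\mathcal X}\{D_\phi(x,y)-\phi(x)+f(x)\}=\langle\nabla\phi(y),y\rangle-\phi(y)-f^*(\nabla\phi(y))
$$
is a minimum of $L\operatorname{diam}(\mathcal X)$-Lipschitz functions, so it has the same Lipschitz bound. By (5) at $\theta$, and by (1) and (2) at $\theta_0$,
$$
F(\theta)=\int(\phi-f)\,d\mathbb P_r+\mathbb E\psi(g_\theta(Z)),\qquad
F(\theta_0)\ge\int(\phi-f)\,d\mathbb P_r+\mathbb E\psi(g_{\theta_0}(Z)).
$$
Subtracting, and then exchanging $\theta$ and $\theta_0$, proves (7).

Part 1 follows by bounded convergence. In part 2, (7) and (8) give
$$
\limsup_{\theta\to\theta_0}\frac{|F(\theta)-F(\theta_0)|}{\|\theta-\theta_0\|}<\infty\qquad\text{for every }\theta_0 .
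$$
Every real function on $\mathbb R^m$ with this property is differentiable almost everywhere. This is Stepanov's form of Rademacher's theorem (Federer, 1969, Theorem 3.1.9). $\square$

**Remark 2.** The original proof also ends with Rademacher's theorem. We use the pointwise form because the hypothesis, there as here, only compares $\theta$ with the center $\theta_0$.

## 4 Scope of the Assumptions

The proofs in Section 3 do not depend on this section.

### 4.1 Unbounded Domains

The printed statement of the original duality theorem lists only finite second moments. In that generality, a Lipschitz potential need not exist.

**Example 1.** Let $\mathcal X=\mathbb R$, $\phi(x)=x^2/2$ and $\mathbb P=\mathbb Q=N(0,1)$. If $f$ is $K$-Lipschitz, then $f^*(v)=+\infty$ for $|v|>K$. The right side of (5) is then $-\infty$, while the left side is $0$.

The representation itself remains true, with the same construction. We use the following form of the strong law. If $\xi_1,\xi_2,\dots$ are i.i.d. in $\mathbb R^d$ with law $\mu$ and finite mean, then almost surely
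$$
\int h\,d\mu\le\liminf_{N\to\infty}\frac1N\sum_{n=1}^Nh(\xi_n) \tag{9}
$$
simultaneously for all lower semicontinuous $h:\mathbb R^d\to(-\infty,+\infty]$ that have an affine minorant. Indeed, almost surely the sample means converge to the mean of $\mu$, and the empirical measures converge weakly to $\mu$ (Dudley, 2002, Theorem 11.4.1). The portmanteau theorem, applied to $h$ minus its minorant, gives (9).

**Theorem 4.1** (Duality under Second Moments). *In the setting of Section 2.1, the limit $f:\mathcal X\to(-\infty,+\infty]$ of (4) almost surely satisfies (5), with all integrals finite. If $R=\sup_{\mathcal X}\|\nabla\phi\|<\infty$, then $f$ is also finite and $R$-Lipschitz.*

*Proof.* By Lemma 3.1, $f(X_0)$ is almost surely finite. This proves the last assertion. It also shows that the lower semicontinuous function $f^*$ has the affine minorant $v\mapsto\langle X_0,v\rangle-f(X_0)$.

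For $n>k\ge0$, (4) gives $f(x)\ge f_k(X_n)+\langle x-X_n,V_n\rangle$ for all $x$. Hence
$$
f_k(X_n)+f^*(V_n)\le\langle X_n,V_n\rangle .
$$
In particular, $f^*(V_n)$ is finite for every $n\ge1$, so finitely many initial terms do not affect the averages below.

Average over $n$, and apply (9) to the i.i.d. sequences $(X_n)$ and $(V_n)$, with $h=f_k$ and $h=f^*$ respectively. Then let $k\to\infty$, using monotone convergence. Together with (2), this gives almost surely
$$
M\le J(f)\le\Lambda:=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\langle X_n,V_n\rangle .
$$
The variables $\langle X_n,V_n\rangle+\|X_n\|^2+\|V_n\|^2$ are nonnegative. By the strong law, their averages have lower limit $\Lambda+s$, where $s=\mathbb E\|X_0\|^2+\mathbb E\|V_0\|^2<\infty$. Fatou's lemma and (3) give $\mathbb E\Lambda+s\le M+s$. Thus $J(f)=M$ almost surely, and (1) yields (5). $\square$

### 4.2 Local Lipschitz Continuity of the Generator

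Condition (8) is the inequality that Guo et al. (2018) integrate over $z$ in their proof. Read literally, their statement also allows the neighborhood of $\theta_0$ to depend on $z$. Under that reading, the differentiability assertion is false.

**Example 2.** Let $\mathcal X=[0,1]$, $\phi(x)=x^2$ and $\mathbb P_r=\delta_0$. Let $Z=n$ with probability $2^{-n}$ for $n\ge1$. Fix a compact, nowhere dense set $C\subset\mathbb R$ of positive Lebesgue measure.

We construct smooth functions $b_n:\mathbb R\to[0,1]$ whose supports are compact, pairwise disjoint and disjoint from $C$. Given $b_1,\dots,b_{n-1}$, let $O_n$ be the complement of the union of $C$ and their supports. This set is open, and its closure contains $C$. Choose a finite set $S_n\subset O_n$ that comes within $4^{-n}$ of every point of $C$. Then choose $b_n$ compactly supported in $O_n$ and equal to $1$ on $S_n$.

Put $g_\theta(n)=b_n(\theta)$. A local Lipschitz constant at $(\theta,n)$ is $K(\theta,n)=\max|b_n'|$ if $\theta\in\operatorname{supp}b_n$, and $K(\theta,n)=0$ otherwise. For each $\theta$, at most one of these constants is nonzero, so $\mathbb E[K(\theta,Z)^2]<\infty$. However,
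$$
F(\theta)=\sum_{n\ge1}2^{-n}b_n(\theta)^2
$$
vanishes on $C$ and equals $2^{-n}$ on $S_n$. Every point of $C$ thus has a difference quotient of absolute value at least $2^n$ at distance at most $4^{-n}$. Hence $F$ is not differentiable at any point of $C$.

## 5 Conclusion

An optimal potential for RW divergence is the limit of the recursion (4). A permutation of the sample bounds the total growth, and identity (6) turns vanishing steps into a vanishing duality gap. This proves the duality representation on compact domains, from which continuity and differentiability follow through (7). With the strong law in place of Dini's theorem, the same construction covers all distributions with finite second moments.
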